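\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\la}{\leftarrow}
\newcommand{\naf}{\mathit{not}\ }
\newcommand{\Tr}{\mathit{Tr}}
\newcommand{\child}{\mathit{child}}
\newcommand{\keep}{\mathit{keep}}
\newcommand{\holds}{\mathit{holds}}
\newcommand{\occ}{\mathit{occ}}
\newcommand{\hf}{\mathit{hf}}
\newcommand{\silent}{\mathit{silent}}
\newcommand{\facts}{\mathit{facts}}
\newcommand{\itm}[1]{\langle #1\rangle}

\title{Recursive Control Knowledge in Answer Set Planning\\ with Nearly Linear Ground Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

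\begin{document}
\maketitle

\begin{abstract}
Son, Baral, Tran and McIlraith showed how procedural and HTN-based control knowledge can be added to an answer set planner as a separate set of rules. Their theorem excludes recursive procedures, and their ground rules grow at least cubically with the plan length $n$. We consider ground control programs of size $m$ with arbitrary recursion and, as in their work, non-interleaved task networks. For each such program we construct a normal logic program of size $O(mn\log(2+\log n/\log m))$ that accepts exactly its traces of length $n$. This is $O(mn)$ when $n$ is polynomial in $m$, and $O(mn\log\log n)$ in general. Without recursion we obtain $O(mn)$ for every $n$. Rules that are independent of the action theory need size $\Omega(mn)$ in the worst case. Our main tool transmits data through the order in which atoms are derived. It also encodes $T$ steps of any fixed nondeterministic multitape Turing machine by a normal logic program of size $O(T\log\log T)$.
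\end{abstract}

\section{Introduction and Motivation}

A classical planner looks for a sequence of actions that leads from a known initial state to a goal. In answer set planning, the search for a plan of a given length $n$ is handed to a solver for logic programs. Control knowledge narrows this search by describing the shape of acceptable plans, for instance by a GOLOG program \cite{golog} or a hierarchical task network (HTN).

Son, Baral, Tran and McIlraith \cite{sbtm} merged these two kinds of knowledge into \emph{general programs}. They enforce a general program by adding rules to a planner that also works without them. Their most general correctness theorem \cite[Section~4.3]{sbtm} states that the answer sets of the extended planner describe exactly the traces of the program.

This result has two limitations. First, the program must be \emph{coherent}, so no procedure may depend on itself. This excludes recursive decomposition of tasks. Second, the encoding is large once it is grounded. Its rules for sequences and loops have three time variables, and one rule for task networks has seven. They thus have on the order of $n^3$ and $n^7$ ground instances, while the planner itself is linear in $n$.

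We remove the first limitation and almost all of the second. Throughout, $m$ is the size of the ground control program. Our contributions are as follows.

\begin{enumerate}
\item In Section~\ref{s:stack} we show that a normal logic program can check $N$ stack operations on $w$-bit words in size
\[
O\bigl(wN\log(2+\log N/\log w)\bigr).
\]
A word is converted into a permutation of $O(w/\log w)$ dependency paths. Only these paths are routed, and the well-foundedness of answer sets forces the permutation to be the same at both ends.

\item In Section~\ref{s:control} we use this to encode every general program, recursive or not, in size $O(mn\log(2+\log n/\log m))$. The size is $O(mn)$ for plan lengths polynomial in $m$.

\item For coherent programs, the class treated in \cite{sbtm}, we obtain size $O(mn)$ at every plan length. We also show that $\Omega(mn)$ is necessary in the worst case for rules that do not depend on the action theory.
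\end{enumerate}

The closest later work on this encoding is by Ryan \cite{ryan}, who speeds up answer set planning by compiling GOLOG programs into finite state machines. Baier, Fritz and McIlraith \cite{bfm} use automata in a compilation to PDDL. An explicit finite automaton cannot express unrestricted recursion, and it needs $2^k$ states for a network of $k$ distinct unordered actions. Fritz, Baier and McIlraith \cite{fbm} handle recursion and also concurrency, which we do not treat. Their output is a situation calculus theory of size quadratic in the program, and not a ground encoding for a given plan length. Among propositional encodings, the standard one for a context-free grammar is cubic in $n$ \cite{qw}, and there are SAT encodings of HTN plan verification \cite{bhb}.

Asymptotically, the strongest competitors are general simulations. Circuits and CNF formulas of size $O(T\log T)$ simulate $T$ steps of a multitape machine \cite{pf,cook}, and there are quasilinear encodings of random-access computation \cite{robson,kps}. Applied to our parser, the method of \cite{pf} would give size $O(mn\log n)$. We know of no smaller published bound, even for a fixed context-free grammar. Our result replaces this factor $\log n$ by a constant at polynomial plan lengths, and by at most $O(\log\log n)$ otherwise. It does so for logic programs, and we make no such claim for CNF formulas.

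Several ingredients come from earlier work. An order on $k$ atoms carries $\Theta(k\log k)$ bits, and Hecher \cite{hecher} used this to reduce \emph{treewidth} when translating SAT into normal programs. To reduce \emph{size}, we convert between words and orders at linear cost, using the unique-path property of butterfly networks \cite{lawrie}. We also use Bene\v{s} networks \cite{benes}, memory checking by comparison of multisets \cite{blum}, layered buffers as in \cite{pf}, and parsing items in the style of Earley \cite{earley}.

\section{Preliminaries and Background}

Logarithms have base 2, and $[k]=\{1,\dots,k\}$. Proofs are in Appendix~A. Two standard results that they use are stated in Appendix~B.

\subsection{Logic programs with answer set semantics}

A \emph{normal logic program} $P$ is a finite set of ground rules
\[
a_0\la a_1,\dots,a_k,\naf a_{k+1},\dots,\naf a_l ,
\]
where $a_0$ is an atom or $\bot$. Rules with head $\bot$ are \emph{constraints}. The reduct of $P$ by a set $M$ of atoms is obtained by deleting each rule that contains $\naf a$ for some $a\in M$, and then deleting all remaining negative literals. The set $M$ is an \emph{answer set} if it is the least set closed under the reduct's rules with atomic heads and it violates no constraint \cite{gl}. The \emph{size} of $P$ is the number of occurrences of atoms in it.

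\subsection{Answer set planning}

A \emph{sequence of length $n$} has the form $\alpha=s_0a_0s_1\dots a_{n-1}s_n$. Each $a_t$ is an action, and each $s_t$ is a complete and consistent set of fluent literals. Put
\[
\facts(\alpha)=\{\holds(l,t)\mid l\in s_t,\ 0\le t\le n\}\cup\{\occ(a_t,t)\mid 0\le t<n\}.
\]
A set of atoms \emph{describes} $\alpha$ if its $\holds$ atoms for times $t\le n$ and its $\occ$ atoms for times $t<n$ are exactly these. A sequence is a \emph{trajectory} of an action theory if it follows the theory's transition function. We use the planner $\Pi_n$ of Son et al.\ only through the following result.

\begin{theorem}[{\cite[Section~3.4 and Appendix~A.1]{sbtm}}]\label{t:base}
Let $(D,\Gamma)$ be a consistent action theory in the language $\mathcal B$, and let $\Delta$ be a conjunction of fluent literals. Every trajectory of length $n$ that starts in the initial state and achieves $\Delta$ is described by an answer set of $\Pi_n=\Pi_n(D,\Gamma,\Delta)$. Every answer set of $\Pi_n$ with an $\occ$ atom for each $t<n$ describes such a trajectory.
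\end{theorem}

\subsection{Acyclicity systems}

We specify our encodings as circuits with one additional condition.

\begin{definition}
An \emph{acyclicity system}, or \emph{system}, consists of a Boolean circuit and a directed graph. The circuit has fan-in at most two, \emph{input} bits, \emph{guessed} bits and one output. Each arc is labelled by a bit or gate of the circuit, and it is \emph{enabled} when its label is true. The system \emph{accepts} an input if some guess makes the output true and the graph of enabled arcs acyclic. Its \emph{size} is the total number of bits, gates, vertices and arcs.
\end{definition}

Systems can be conjoined by taking the conjunction of their outputs and the disjoint union of their graphs. The inputs of one system may be guessed or computed by another. Under these operations sizes add, up to constant factors.

A system is translated into a logic program as follows. Its input bits are atoms that occur in no head. A guessed bit $z$ gives the rules $z\la\naf\bar z$ and $\bar z\la\naf z$. Each gate is defined by the obvious one or two rules, and the output $o$ gives $\bot\la\naf o$. For each arc $e=(u,v)$ with label $g$, and each vertex $v$ with incoming arcs $e_1,\dots,e_k$, we add
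\begin{align*}
\mathit{pass}(e)&\la\naf g, & \mathit{ok}(v)&\la \mathit{pass}(e_1),\dots,\mathit{pass}(e_k),\\
\mathit{pass}(e)&\la \mathit{ok}(u), & \bot&\la\naf \mathit{ok}(v).
\end{align*}
This way of expressing acyclicity is standard; see \cite{gjr}.

\begin{lemma}\label{l:system}
The translation has size linear in that of the system. Together with the true input bits as facts, it has an answer set iff the system accepts that input.
\end{lemma}
\begin{proof}See Appendix A.1.\end{proof}

\section{Checking a Stack with a Logic Program}\label{s:stack}

Recursion requires a stack, and checking a stack requires comparing words whose positions are not known in advance. We begin with this comparison.

\subsection{Rearrangements}

A \emph{switch} is a graph with two entries, two exits and a control bit $z$. Its two straight arcs have label $\neg z$, and its two crossing arcs have label $z$. In a layered network of switches, every setting enables vertex-disjoint paths that join the entries to the exits by a permutation.

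The \emph{butterfly} of depth $d$ has $r=2^d$ lines, numbered by $d$-bit strings. Layer $l\in[d]$ has a switch on each pair of lines that differ only in bit $l$. A word $x$ of $dr/2$ bits can serve as the setting of all the switches. We write $\sigma_x$ for the resulting permutation of $\{0,\dots,r-1\}$.

We want to check that $y_1,\dots,y_N$ is a rearrangement of $x_1,\dots,x_N$, where all words have $w\ge2$ bits. Take the least $d$ with $d2^{d-1}\ge w$, and pad the words with zeros to $dr/2$ bits. Add equally many zero words to both lists, so that $N\ge 2$ is a power of two. The system $R(w,N)$ has a constantly true output, and its graph has four parts. Arcs outside switches are always enabled.

\begin{enumerate}
\item The \emph{clock} is a path $c_0\to c_1\to\dots\to c_r$.
\item For each $k\in[N]$, \emph{sender} $k$ is a butterfly set by $x_k$. Its entry $i$ receives an arc from $c_i$.
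\item For each $k\in[N]$, \emph{receiver} $k$ is a butterfly set by $y_k$ with all arcs reversed, so that it realizes $\sigma_{y_k}^{-1}$. Its exit $j$ has an arc to $c_{j+1}$.
\item There are $r$ copies of a Bene\v{s} network on $N$ lines, all sharing one guessed setting. In copy $u\in\{0,\dots,r-1\}$, entry $k$ is exit $u$ of sender $k$, and exit $k$ is entry $u$ of receiver $k$.
\end{enumerate}

\begin{example}
Suppose that $d=1$, so that each butterfly is a single switch. If a sender and the receiver joined to it have the same bit, their two paths lead from $c_0$ to $c_1$ and from $c_1$ to $c_2$. If the bits differ, one path leads from $c_1$ back to $c_1$, and the guess is rejected.
\end{example}

\begin{theorem}\label{t:perm}
The system $R(w,N)$ accepts iff its two lists are equal as multisets. Its size is $O(wN(1+\log N/\log w))$.
\end{theorem}
\begin{proof}See Appendix A.2.\end{proof}

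Routing the words themselves would take $w$ copies of the Bene\v{s} network. Here $r=O(w/\log w)$ copies suffice.

\subsection{Stack histories}

\begin{definition}
A \emph{history} of width $w$ and length $N$ is a list of pairs $(o_t,x_t)$, $t\in[N]$, with $o_t\in\{\mathit{push},\mathit{pop},\mathit{skip}\}$ and $x_t\in\{0,1\}^w$. A push puts $x_t$ on a stack, a pop removes the top word, and a skip does nothing. The history is \emph{legal} if, starting from the empty stack, every pop finds $x_t$ on top and the final stack is empty.
\end{definition}

When $N=O(w)$, Theorem~\ref{t:perm} gives a check of linear size. For longer histories we group $w$ words into a block, which squares the width, and repeat.

\begin{theorem}\label{t:stack}
For $w\ge2$ and $N\ge1$, one can construct in time polynomial in $w$ and $N$ a system that accepts exactly the legal histories of width $w$ and length $N$. Its size is $O(wN\log(2+\log N/\log w))$.
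\end{theorem}

\begin{corollary}\label{c:tm}
Fix a nondeterministic multitape Turing machine. For $T\ge4$ and each input length at most $T$, there is a normal logic program of size $O(T\log\log T)$ that, given the input as facts, has an answer set iff the machine accepts within $T$ steps.
\end{corollary}
\begin{proof}See Appendix A.3 for both results.\end{proof}

\section{Control Knowledge as Constraints}\label{s:control}

We first put general programs into a normal form and describe their executions locally. We then give one encoding for arbitrary programs and one for coherent programs.

\subsection{Procedural and HTN-based knowledge}

\begin{definition}[General program]
A \emph{general program} $p$ is a finite set of \emph{nodes}, one of which is the \emph{root}. Each node is one of the following:
\begin{itemize}
\item an \emph{action} $a$;
\item a \emph{test} $\varphi$, where $\varphi$ is a fluent formula;
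\item a \emph{choice} with children $q_1,\dots,q_k$;
\item a \emph{loop} with one child $q_1$;
\item a \emph{network} with children $q_1,\dots,q_k$, an acyclic relation $\prec$ on $[k]$, and a set of \emph{truth constraints} $(u,\varphi,v)$ with $u\prec v$.
\end{itemize}
Nodes of the last three kinds are \emph{composite}. Their children are arbitrary nodes of $p$. The program is \emph{coherent} if the graph leading from nodes to their children is acyclic. Its \emph{size} is the total number of nodes, occurrences of children, pairs in the relations $\prec$, truth constraints and distinct subformulas.
\end{definition}

\begin{definition}[Trace]\label{d:trace}
Fix a sequence $\alpha=s_0a_0\dots s_n$. The sets $\Tr(q)$ of intervals $[b,e]$, $0\le b\le e\le n$, are the least sets such that $[b,e]\in\Tr(q)$ in each of these cases:
\begin{itemize}
\item $q$ is the action $a_b$ and $e=b+1$;
\item $q$ is a test $\varphi$, $e=b$ and $s_b\models\varphi$;
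\item $q$ is a choice and $[b,e]\in\Tr(q_i)$ for some $i$;
\item $q$ is a loop, and $b=e$ or $[b,e]$ can be cut into consecutive intervals in $\Tr(q_1)$;
\item $q$ is a network, and $[b,e]$ can be cut into consecutive intervals $[b_u,e_u]\in\Tr(q_u)$, one for each $u\in[k]$, listed in an order that extends $\prec$. For each truth constraint $(u,\varphi,v)$ we require $s_t\models\varphi$ whenever $e_u\le t\le b_v$.
\end{itemize}
The sequence $\alpha$ is a \emph{trace} of $p$ if $[0,n]\in\Tr(\mathit{root})$.
\end{definition}

Every ground general program of \cite{sbtm} takes this form with a linear increase in size. A sequence $\delta_1;\delta_2$ is a network with $1\prec2$. A choice of arguments and a procedure call are choices. A conditional is $(\varphi;\delta_1)\mid(\neg\varphi;\delta_2)$. A while statement is $\mathit{loop}(\varphi;\delta);\neg\varphi$, since iterations of length zero can be deleted. A precondition or postcondition of a task becomes a test before or after it. A network with cyclic ordering constraints becomes a false test.

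Programs that are coherent in the sense of \cite{sbtm} stay coherent and keep their traces.\footnote{We work from the definition of a trace in \cite{sbtm}, not from the rules given there. In the arXiv text, those rules require every time point to be covered by a task, where every step should be. They therefore admit the actions $a,c,b$ for a network whose only tasks are $a$ and $b$.} For recursive programs, Definition~\ref{d:trace} is the usual least fixed point semantics. It allows left recursion and recursion that executes no action.

\begin{definition}
A logic program $Q$ \emph{recognizes $p$ at length $n$} if no $\holds$ or $\occ$ atom occurs in a head of $Q$ and, for every sequence $\alpha$ of length $n$, the program $Q\cup\facts(\alpha)$ has an answer set iff $\alpha$ is a trace of $p$.
\end{definition}

Such a program does not depend on the action theory. We take all its other atoms to be fresh. From now on $p$ has size $m\ge2$, and $n\ge1$.

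Both of our encodings start with the same rules. For every subformula $\varphi$ and time $t$, an atom $\hf(\varphi,t)$ is defined from the $\holds$ atoms by one or two rules per connective, so that it is derived iff $s_t\models\varphi$. Call $q$ \emph{silent at $t$} if $[t,t]\in\Tr(q)$. Silence is defined by
\begin{align*}
\silent(q,t)&\la\hf(\varphi,t) &&\text{for a test }\varphi,\\
\silent(q,t)&\la\silent(q_i,t) &&\text{for a choice and each }i,\\
\silent(q,t)&\la &&\text{for a loop},\\
\silent(q,t)&\la\silent(q_1,t),\dots,\silent(q_k,t),\hf(\varphi_1,t),\dots,\hf(\varphi_l,t) &&\text{for a network},
\end{align*}
where $\varphi_1,\dots,\varphi_l$ are the formulas of the network's truth constraints. These are the clauses of Definition~\ref{d:trace} for $b=e$. The rules are stratified and have total size $O(mn)$. They determine for each $t$ a vector $L_t$ of $O(m)$ bits, which lists the subformulas true in $s_t$ and the nodes silent at $t$.

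\subsection{Frames}

A frame records which child of a node is running and which children have finished.

\begin{definition}\label{d:frame}
A \emph{frame} of a composite node $q$ with $k$ children is a pair $f=(i,B)$, where $i\in[k]$ and $B\subseteq[k]\setminus\{i\}$. We require $B=\emptyset$ unless $q$ is a network, and we regard $q$ as part of the frame. Put $\child(f)=q_i$ and
\[
\keep(f)=\{\varphi\mid (u,\varphi,v)\text{ is a truth constraint of }q,\ u\in B,\ v\notin B\cup\{i\}\}.
\]
Let $f$ and $f'$ each be a frame of $q$ or the symbol $\circ$ (``not running''), and not both $\circ$. The \emph{move} $f\to_t f'$ is defined as follows.
\begin{itemize}
\item For a choice, it holds iff $f=\circ$ or $f'=\circ$.
\item For a loop, it always holds.
\item For a network, put $D=B\cup\{i\}$ if $f=(i,B)$, and $D=\emptyset$ if $f=\circ$. Put $D'=B'\cup\{i'\}$ if $f'=(i',B')$, and $B'=D'=[k]$ if $f'=\circ$. The move holds iff
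\begin{itemize}
\item[(M1)] $D\subseteq B'$, and $q_u$ is silent at $t$ for all $u\in B'\setminus D$;
\item[(M2)] $u\prec v$ and $v\in D'$ imply $u\in B'$;
\item[(M3)] $s_t\models\varphi$ for each truth constraint $(u,\varphi,v)$ with $u\in B'$ and $v\notin D$.
\end{itemize}
\end{itemize}
\end{definition}

We say that $f$ is \emph{kept on} $[b,e]$ if every formula of $\keep(f)$ is true in all of $s_b,\dots,s_e$.

\begin{lemma}\label{l:frames}
Let $q$ be composite and $b<e$. Then $[b,e]\in\Tr(q)$ iff there are times $b=t_0<\dots<t_h=e$ and frames $f_1,\dots,f_h$ of $q$ such that, with $f_0=f_{h+1}=\circ$,
\begin{enumerate}
\item $f_j\to_{t_j}f_{j+1}$ for $0\le j\le h$, and
\item for $1\le j\le h$, $[t_{j-1},t_j]\in\Tr(\child(f_j))$ and $f_j$ is kept on $[t_{j-1},t_j]$.
\end{enumerate}
Given a derivation of $[b,e]\in\Tr(q)$, the memberships in (2) can be chosen among the premises of its last step.
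\end{lemma}
\begin{proof}See Appendix A.4.\end{proof}

An \emph{assignment} gives each composite node one of its frames or $\circ$. A node with frame $f$ \emph{points to} $\child(f)$. We represent an assignment by two bits for each occurrence of a child, one for $i$ and one for $B$. A single frame is an assignment that is $\circ$ at all other nodes.

Each condition of Definition~\ref{d:frame} takes a constant number of gates per child or constraint. Hence, given two assignments and $L_t$, a circuit of size $O(m)$ decides for all nodes at once whether the move holds. The same bound covers checking that an assignment is well formed, comparing the sets $\keep(f)$ with a given set of formulas, and finding which nodes are pointed to by no node, one node or several.

\subsection{Recursive programs}\label{s:rec}

We parse the sequence from the bottom up. An \emph{item} is $\itm{q,b,e}$ or $\itm{f,b,e}$, where $b<e$, $q$ is a node and $f$ is a frame. Items are derived by five rules.
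\begin{description}
\item[Scan.] Derive $\itm{q,t,t+1}$ if $q$ is the action $a_t$.
\item[Open.] From $\itm{\child(f),b,e}$ derive $\itm{f,b,e}$, if $\circ\to_b f$ and $f$ is kept on $[b,e]$.
\item[Join.] From $\itm{f,b,c}$ and $\itm{\child(f'),c,e}$ derive $\itm{f',b,e}$, if $f$ and $f'$ are frames of the same node, $f\to_c f'$, and $f'$ is kept on $[c,e]$.
\item[Close.] From $\itm{f,b,e}$ derive $\itm{q,b,e}$, if $f$ is a frame of $q$ and $f\to_e\circ$.
\item[Lift.] From $\itm{q',b,e}$ derive $\itm{q,b,e}$, if there are distinct nodes $q=u_0,\dots,u_h=q'$ and, for each $j<h$, a frame $f_j$ of $u_j$ such that $\child(f_j)=u_{j+1}$, $\circ\to_b f_j\to_e\circ$, and $f_j$ is kept on $[b,e]$.
\end{description}
Lift abbreviates a chain of Open and Close steps. It makes the number of steps independent of $m$.

The \emph{record} of an item consists of its node or frame, the vectors $L_b$ and $L_e$, and the set of subformulas true in all of $s_b,\dots,s_e$. The \emph{step word} for $t<n$ consists of $L_t$, $L_{t+1}$ and the set of nodes that are the action $a_t$. Both have $O(m)$ bits, and neither contains a time stamp.

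The system $S^{\mathrm{rec}}_n(p)$ guesses $8n$ \emph{rounds}. Each round is idle or applies one rule. The system guesses the records involved, and a step word in the case of Scan, and it checks that they fit the rule. Using Theorem~\ref{t:stack}, it also requires two histories to be legal.
\begin{itemize}
\item The \emph{input history} first pushes the step words for $t=n-1,\dots,0$. It then has one operation per round, which pops the guessed step word in a Scan round and is a skip otherwise.
\item The \emph{work history} has three operations per round. They pop the records of the premises, right premise first, and push the record of the conclusion. Unused operations are skips. A final operation pops a record whose first component is the root.
\end{itemize}

\begin{lemma}\label{l:rec}
For every general program $p$, the system $S^{\mathrm{rec}}_n(p)$ accepts iff $\alpha$ is a trace of $p$. Its size is $O(mn\log(2+\log n/\log m))$.
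\end{lemma}
\begin{proof}See Appendix A.5.\end{proof}

\subsection{Coherent programs}

In a coherent program no node runs inside itself, so one assignment can hold the whole call stack. \emph{Step $t$} is the interval $[t,t+1]$. The system $S^{\mathrm{coh}}_n(p)$ guesses an assignment $F_t$ for each step, and a set $U_t$ of composite nodes for each $0<t<n$. We let $F_{-1}$ and $F_n$ be $\circ$ everywhere, and $U_0=U_n=\emptyset$. Informally, $U_t$ holds the nodes whose running child does not finish at time $t$.

A node is \emph{active in step $t$} if it is the root or some node points to it in $F_t$. A node \emph{continues at $t$} if it is the root and $0<t<n$, or if some node of $U_t$ points to it in $F_t$. The system has an empty graph and checks the following conditions.
\begin{itemize}
\item[(C1)] In step $t$, a composite node has a frame iff it is active, no test is active, and every active action node is $a_t$. Every frame of $F_t$ is kept on $[t,t+1]$.
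\item[(C2)] Only composite nodes continue. Every $u\in U_t$ continues at $t$ and has $F_{t-1}(u)=F_t(u)\ne\circ$.
\item[(C3)] If $q\notin U_t$ continues at $t$, then $F_{t-1}(q)\to_t F_t(q)$. If a composite node $q$ does not continue at $t$, then $F_{t-1}(q)\to_t\circ$ unless $F_{t-1}(q)=\circ$, and $\circ\to_t F_t(q)$ unless $F_t(q)=\circ$.
\end{itemize}

\begin{lemma}\label{l:coh}
For coherent $p$, the system $S^{\mathrm{coh}}_n(p)$ accepts iff $\alpha$ is a trace of $p$. Its size is $O(mn)$.
\end{lemma}
\begin{proof}See Appendix A.6.\end{proof}

\subsection{Correctness and size of the encoding}

Let $Q_n(p)$ consist of the rules for $\hf$ and $\silent$ and the translation of one system. That system is $S^{\mathrm{coh}}_n(p)$ if $p$ is coherent, and $S^{\mathrm{rec}}_n(p)$ otherwise. Our main theorem follows.

\begin{theorem}\label{t:main}
Let $p$ be a general program of size $m\ge2$, possibly recursive, and let $n\ge1$. The normal logic program $Q_n(p)$ recognizes $p$ at length $n$ and can be constructed in time polynomial in $m$ and $n$. Its size is
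\[
O\!\left(mn\log\Bigl(2+\frac{\log n}{\log m}\Bigr)\right)\ \text{in general,}\qquad O(mn)\ \text{if $p$ is coherent.}
\]
Moreover, for $(D,\Gamma)$, $\Delta$ and $\Pi_n$ as in Theorem~\ref{t:base}:
\begin{enumerate}
\item[(i)] every answer set of $\Pi_n\cup Q_n(p)$ with an $\occ$ atom for each $t<n$ describes a trajectory that starts in the initial state, achieves $\Delta$ and is a trace of $p$;
\item[(ii)] every such trajectory of length $n$ is described by an answer set of $\Pi_n\cup Q_n(p)$.
\end{enumerate}
\end{theorem}

\begin{proposition}\label{p:lower}
For every $k\ge1$ there is a coherent program of size $\Theta(k)$ such that, for every $n$, each logic program recognizing it at length $n$ has size at least $kn$.
\end{proposition}
\begin{proof}See Appendix A.7 for both results.\end{proof}

The bound of Theorem~\ref{t:main} is thus optimal in the worst case, up to a constant factor, in two settings: for coherent programs, and for all programs when $n\le m^c$ for a fixed $c$.

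\begin{remark}
The theorem remains true if tests and truth constraints contain the goal-independent temporal formulas of \cite[Section~4.1]{sbtm}, evaluated with the last state repeated forever. Indeed, $\mathbf{next}(\varphi)$ holds at $t$ iff $\varphi$ holds at $\min(t+1,n)$. The formula $\mathbf{until}(\varphi,\psi)$ holds at $t$ iff either $\psi$ holds at $t$, or $t<n$, $\varphi$ holds at $t$ and $\mathbf{until}(\varphi,\psi)$ holds at $t+1$. The other temporal operators are definable from $\mathbf{until}$. These standard recurrences compute all $L_t$ in size $O(mn)$, and the rest of the construction sees formulas only through the $L_t$.
\end{remark}

\section{Conclusion}

Procedural and HTN-based knowledge, including unrestricted recursion, can be added to an answer set planner at nearly linear cost in ground size. The cost is linear for coherent programs and for polynomial plan lengths. For recursive programs the saving over the circuit simulation comes from the answer set semantics itself, which checks an order of derivation without storing it.

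Our bounds concern ground size, and we have not measured solver performance. As in \cite{sbtm}, tasks are not interleaved, and a trajectory may be described by several answer sets. We do not know whether the factor $\log\log n$ is necessary for a fixed recursive program.

\section*{Appendix A -- Proofs}

\subsection*{Appendix A.1 -- Proof of Lemma \ref{l:system}}

The size bound is immediate. For a fixed input, the rules for guesses and gates have exactly one answer set for each guess, and it contains the true gates. By splitting, we may treat it as a set of facts.

The rules for $\mathit{pass}$ and $\mathit{ok}$ then derive $\mathit{ok}(v)$ exactly when $\mathit{ok}(u)$ has been derived for every enabled arc $(u,v)$. If the enabled graph is acyclic, all $\mathit{ok}$ atoms are derived in topological order. If it has a cycle, no vertex of the cycle can be the first of them to be derived. So the constraints hold iff the output is true and the enabled graph is acyclic. \qed

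\subsection*{Appendix A.2 -- Proof of Theorem \ref{t:perm}}

We first note that $x\mapsto\sigma_x$ is injective. A path through the butterfly can change bit $l$ of its line only in layer $l$. After layer $l$, the path from entry $i$ is therefore on the line whose first $l$ bits are those of $\sigma_x(i)$ and whose other bits are those of $i$. Hence $\sigma_x$ determines all the paths. Every switch lies on a path, so $\sigma_x$ determines $x$.

Fix a guessed setting, and let $\pi$ be the permutation of $[N]$ that it realizes in each Bene\v{s} network. Put
\[
\rho_k=\sigma_{y_{\pi(k)}}^{-1}\circ\sigma_{x_k}.
\]
Apart from the clock arcs, the enabled arcs form $Nr$ paths with disjoint interiors, one for each $k\in[N]$ and $0\le i<r$. This path leaves $c_i$, passes through sender $k$, through copy $\sigma_{x_k}(i)$ of the Bene\v{s} network and through receiver $\pi(k)$. It ends at $c_{\rho_k(i)+1}$.

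If $\rho_k(i)<i$, the clock leads from $c_{\rho_k(i)+1}$ to $c_i$ in zero or more arcs, and there is a cycle. If $\rho_k(i)\ge i$ for all $k$ and $i$, every path and every clock arc increases the clock index, and there is no cycle. A permutation with $\rho(i)\ge i$ for all $i$ is the identity. Thus the graph is acyclic iff every $\rho_k$ is the identity. By injectivity, this means $x_k=y_{\pi(k)}$ for all $k$. Every $\pi$ is realized by some setting, so the system accepts iff the multisets are equal.

For the size, $w\ge2$ gives $d\ge2$, and minimality gives $(d-1)2^{d-2}<w$. Hence $dr<8w$. Also $4^d\ge d2^{d-1}\ge w$, so $d\ge\frac12\log w$ and $r<16w/\log w$. The butterflies have total size $O(Ndr)=O(Nw)$. The Bene\v{s} networks have total size $O(rN\log N)=O(Nw\log N/\log w)$. \qed

\subsection*{Appendix A.3 -- Proofs of Theorem \ref{t:stack} and Corollary \ref{c:tm}}

\renewcommand{\thetheorem}{A.\arabic{theorem}}
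\setcounter{theorem}{0}

\begin{lemma}\label{l:short}
If $w\ge2$ and $N\le7w$, legality of histories of width $w$ and length $N$ is checked by a system of size $O(wN)$.
\end{lemma}
\begin{proof}
Guess numbers $\tau_0,\dots,\tau_N\in\{0,\dots,N\}$ with $\tau_0=\tau_N=0$. The intended value of $\tau_t$ is the time at which the top word after operation $t$ was pushed, or $0$ if the stack is empty. Require $\tau_t=t$ for a push, $\tau_t=\tau_{t-1}$ for a skip, and $\tau_{t-1}\ne0$ for a pop.

Form two lists of length $N$. Entry $t$ of the first is $(t,\tau_{t-1},x_t)$ if operation $t$ is a push. Entry $t$ of the second is $(\tau_{t-1},\tau_t,x_t)$ if operation $t$ is a pop. All other entries are zero. Require the lists to be equal as multisets. Their entries have $\Theta(w)$ bits and $\log N=O(\log w)$, so the size is $O(wN)$ by Theorem~\ref{t:perm}.

In a legal history with the intended $\tau_t$, each pop has the same entry as its matching push. The numbers of zero entries also agree, so the system accepts.

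Conversely, suppose that the system accepts. We show by induction on $t$ that the first $t$ operations can be executed, and that the following holds afterwards. If the words on the stack were pushed at times $t_1<\dots<t_h$, and $t_0=0$, then $\tau_t=t_h$ and $\tau_{t_j-1}=t_{j-1}$ for all $j\in[h]$.

Pushes and skips preserve this. Suppose that it holds at $t-1$ and that operation $t$ is a pop. Then $t_h=\tau_{t-1}\ne0$, so the stack is nonempty. The entry $(t_h,\tau_t,x_t)$ occurs in the first list, where the only entry beginning with $t_h$ is $(t_h,t_{h-1},x_{t_h})$. Hence $x_t=x_{t_h}$ and $\tau_t=t_{h-1}$, as required. Finally, $\tau_N=0$ shows that the last stack is empty.
\end{proof}

\begin{lemma}\label{l:block}
Let $w\ge2$ and $E=\lceil N/w\rceil$. A system of size $S$ for legal histories of width $w^2$ and length $E$ yields one of size $S+O(w^2E)$ for width $w$ and length $N$.
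\end{lemma}
\begin{proof}
Pad the history with skips and cut it into $E$ \emph{epochs} of $w$ operations each. A \emph{block} is a list of $w$ words. Stacks are written from bottom to top. We make two guesses.
\begin{itemize}
\item A \emph{coarse history} has one operation on blocks for each epoch. Let $Y_j$ be the block popped by its operation $j$, and $Z_j$ the block pushed. Each is empty if there is no such block.
\item \emph{Buffers} $\beta_0,\dots,\beta_E$ are lists of at most $2w$ words, with $\beta_0$ and $\beta_E$ empty. A buffer is stored in $2w$ slots, each with a bit telling whether it is used.
\end{itemize}
The \emph{local history} $j$ pushes the words of $Y_j\beta_{j-1}$, performs epoch $j$, and pops the words of $Z_j\beta_j$ from the top down. With skips for absent words, it has length $7w$ and a fixed layout. It is legal iff epoch $j$ can be executed from the stack $Y_j\beta_{j-1}$ and leads to $Z_j\beta_j$. We require the coarse history and all local histories to be legal. By Lemma~\ref{l:short}, this adds size $O(w^2E)$ to the given system.

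Suppose that these histories are legal. Let $K_j$ be the list of words on the coarse stack after its operation $j$. Then $K_{j-1}=KY_j$ and $K_j=KZ_j$ for some list $K$. Placing $K$ beneath the local stack shows that epoch $j$ leads from $K_{j-1}\beta_{j-1}$ to $K_j\beta_j$. Both $K_0\beta_0$ and $K_E\beta_E$ are empty, so the original history is legal.

Conversely, take a legal history whose stack has height $H_j$ after epoch $j$. Put
\[
g_j=\max(0,\lfloor H_j/w\rfloor-1).
\]
Let $K_j$ be the lowest $g_j$ blocks of that stack and $\beta_j$ the rest. Then $|\beta_j|<2w$ and $g_0=g_E=0$. Since $|H_j-H_{j-1}|\le w$, we have $|g_j-g_{j-1}|\le1$. During epoch $j$ the height is at least $\max(0,H_{j-1}-w)\ge wg_{j-1}$. So the lowest $\min(g_{j-1},g_j)$ blocks are not touched. Consequently $K_j$ arises from $K_{j-1}$ by one coarse push, pop or skip, and local history $j$ is legal.
\end{proof}

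\begin{proof}[Proof of Theorem \ref{t:stack}]
Start with $(w_0,N_0)=(w,N)$. While $N_i>w_i$, apply Lemma~\ref{l:block} and pass to $w_{i+1}=w_i^2$ and $N_{i+1}=\lceil N_i/w_i\rceil$. At the first index $J$ with $N_J\le w_J$, apply Lemma~\ref{l:short}.

We have $w_i=w^{2^i}$ and $w_0\cdots w_{i-1}=w_i/w$, so $N_i=\lceil wN/w_i\rceil$. For $1\le i\le J$, the inequality $N_{i-1}>w_{i-1}$ gives $wN/w_{i-1}>w_{i-1}$, that is, $w_i<wN$. Therefore $w_iN_i\le 2wN$ for all $i\le J$, and each of the $J+1$ stages has size $O(wN)$. Also $w^{2^J}\le wN$, so $J\le\log(1+\log N/\log w)$. All the networks used are explicit, so the construction takes polynomial time.
\end{proof}

\begin{proof}[Proof of Corollary \ref{c:tm}]
Represent each tape by two stacks of constant width, split at the head. Load the input and enough blanks by $O(T)$ pushes. Each step of the machine is a guessed transition with $O(1)$ stack operations, and the machine idles once it has accepted. At the end, $O(T)$ guessed pops and skips empty the stacks. A circuit of size $O(T)$ checks the finite control. Now apply Theorem~\ref{t:stack} to each stack, and then Lemma~\ref{l:system}.
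\end{proof}

\subsection*{Appendix A.4 -- Proof of Lemma \ref{l:frames}}

For a choice, the moves force $h=1$, and the claim is Definition~\ref{d:trace}. For a loop, the claim follows by deleting intervals of length zero.

Let $q$ be a network. For frames $f_j=(i_j,B_j)$, write $D_j=B_j\cup\{i_j\}$, with $D_0=\emptyset$ and $B_{h+1}=[k]$. We first leave the truth constraints aside.

Given an execution, let $i_1,\dots,i_h$ be the children with intervals of positive length, in their order of execution. Let $[t_{j-1},t_j]$ be the interval of $i_j$, and let $B_j$ be the set of children listed before it. The children in $B_{j+1}\setminus D_j$ have the interval $[t_j,t_j]$, which gives (M1). The order extends $\prec$, which gives (M2).

Conversely, suppose we have frames that satisfy (M1), (M2) and the memberships in (2). For $j=0,\dots,h$, list the members of $B_{j+1}\setminus D_j$ in an order compatible with $\prec$, each with the interval $[t_j,t_j]$. If $j<h$, list $i_{j+1}$ next, with the interval $[t_j,t_{j+1}]$. By (M1), every child is listed once and its interval is in its set $\Tr$. By (M2), the list extends $\prec$.

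In both directions the intervals $[b_u,e_u]$ of the children satisfy
\[
e_u\le t_j\iff u\in B_{j+1},\qquad\qquad b_v\ge t_j\iff v\notin D_j .
\]
So the truth constraints at time $t_j$ say exactly (M3). For $t_{j-1}<t<t_j$ we have
\[
e_u\le t\iff u\in B_j,\qquad\qquad b_v\ge t\iff v\notin D_j .
\]
So the truth constraints at time $t$ say exactly that $\keep(f_j)$ is true in $s_t$. Finally, (M3) makes $\keep(f_j)$ true at $t_{j-1}$ and at $t_j$, because $D_{j-1}\subseteq D_j$ and $B_j\subseteq B_{j+1}$. This proves the equivalence. The last claim of the lemma is clear from the choice of the frames. \qed

\subsection*{Appendix A.5 -- Proof of Lemma \ref{l:rec}}

\emph{Items and traces.} We claim that $\itm{q,b,e}$ is derivable iff $b<e$ and $[b,e]\in\Tr(q)$. Lift is a composition of Open and Close steps, so we may ignore it here.

For one direction, use induction on derivations of items. An item $\itm{f,b,e}$ comes with times and frames $f_1,\dots,f_h=f$ that satisfy the conditions of Lemma~\ref{l:frames}, except possibly the last move. Open starts such a list and Join extends it. Close supplies the last move, so it yields an interval in $\Tr(q)$. Scan does so by definition.

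For the other direction, use induction on the derivation of $[b,e]\in\Tr(q)$. An action is handled by Scan. For a composite node, the induction hypothesis applies to the memberships in Lemma~\ref{l:frames}(2). One Open, $h-1$ Joins and one Close then derive the item.

\emph{Length of derivations.} A derivation tree for $\itm{\mathit{root},0,n}$ without Lift has $n$ Scans and hence $n-1$ Joins. Each of these is followed by a possibly empty maximal chain of Open and Close steps, all on one interval. Open and Close alternate. The chain thus consists of at most one Close, then some pairs Open--Close, then at most one Open.

If a node item occurs twice along these pairs, delete the part between the two occurrences. The remaining pairs form one Lift. So if the item is derivable, it has a derivation tree with at most $4(2n-1)<8n$ steps.

\emph{Size of a round.} The side conditions of Scan, Open, Join and Close depend only on the records and the step word. The record of the conclusion is determined by its node or frame and those of the premises, or the step word. For Join, take the first vector of the left premise, the second vector of the right premise, and the intersection of the two sets of formulas. These checks take $O(m)$ gates.

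For Lift from $q'$ to $q$, guess an assignment and check three conditions:
\begin{itemize}
\item each of its frames $f$ satisfies $\circ\to_b f\to_e\circ$ and is kept on $[b,e]$;
\item no node points to $q$, and at most one node points to any other node;
\item every node that equals $q$ or is pointed to either equals $q'$ or has a frame.
\end{itemize}
These also take $O(m)$ gates. A path as in Lift gives such an assignment. Conversely, follow the pointers from $q$. By the second condition no node is visited twice. By the third, the walk cannot stop before it reaches $q'$. So the required path exists.

The rounds therefore have total size $O(mn)$. Both histories have length $O(n)$ and, after padding, width $\Theta(m)$. Theorem~\ref{t:stack} gives the stated size.

\emph{Correctness.} If $\alpha$ is a trace, execute a derivation tree with fewer than $8n$ steps in postorder, and let the remaining rounds be idle. Its Scans occur in order of time, and both histories are legal.

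Conversely, suppose that the system accepts. Legality of the input history shows that there are exactly $n$ Scan rounds, and that they read the step words for $t=0,\dots,n-1$ in this order. We claim that at the end of any round, if $t$ Scans have occurred, the work stack holds records of derivable items whose intervals, from bottom to top, cut $[0,t]$ into consecutive pieces.

Scan adds the piece $[t,t+1]$. Open, Close and Lift keep the top interval. Join merges the two top intervals, which are adjacent by the induction hypothesis. In each case legality of the work history ensures that the guessed premises are the records on the stack, so the conclusion is the record of a derivable item. This proves the claim.

The final pop empties the stack. Just before it, the stack therefore held only the record of a derivable item $\itm{\mathit{root},0,n}$. Hence $\alpha$ is a trace. \qed

\subsection*{Appendix A.6 -- Proof of Lemma \ref{l:coh}}

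Conditions (C1)--(C3) take $O(m)$ gates for each $t$, which gives the size.

Suppose that the system accepts. By (C1), every active node other than the root is pointed to by an active node. Since $p$ is coherent, following these pointers backwards ends at the root. Each node has at most one pointer. So the active nodes of a step form a single path from the root, and each of them except the root is pointed to by exactly one node. By (C2), a node that continues at $t$ is active in steps $t-1$ and $t$.

Call $[b,e]$, $b<e$, a \emph{run} of $q$ if $q$ is active in steps $b,\dots,e-1$, continues at $b+1,\dots,e-1$, and continues at neither $b$ nor $e$. We show that every run of $q$ is in $\Tr(q)$, by induction along the acyclic graph of $p$. A test has no runs. An action never continues, so its runs are single steps and (C1) applies.

Let $q$ be composite. Cut its run at the times $t$ with $q\notin U_t$. By (C2), these include $b$ and $e$, and $q$ has a constant frame $f$ on each piece $[c,d]$. The node $\child(f)$ is not the root. It is active throughout the piece and continues at its interior times.

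Suppose that $\child(f)$ continued at $c$ or at $d$. Then some $u\in U_c$ would point to it in step $c$, or, by (C2), some $u\in U_d$ would point to it in step $d-1$. In both cases $u=q$, which contradicts the choice of the cuts. So $[c,d]$ is a run of $\child(f)$, and it lies in $\Tr(\child(f))$ by induction. The frame is kept on $[c,d]$ by (C1), and (C3) gives the moves. Lemma~\ref{l:frames} now yields $[b,e]\in\Tr(q)$. Since $[0,n]$ is a run of the root, $\alpha$ is a trace.

Conversely, let $\alpha$ be a trace. Apply Lemma~\ref{l:frames} repeatedly, starting with the root and $[0,n]$. This gives a tree of \emph{occurrences} of nodes, each with an interval of positive length. The interval of a composite occurrence is cut into pieces with frames, and these pieces are the intervals of its children in the tree.

The occurrences that contain step $t$ form a path. By coherence their nodes are distinct, so their frames define an assignment $F_t$. Put $u\in U_t$ iff $t$ is interior to a piece of an occurrence of $u$. Then a node continues at $t$ iff $t$ is interior to one of its occurrences. Conditions (C1) and (C2) follow directly. The moves required by (C3) are those of Lemma~\ref{l:frames} at the cuts and the ends of the occurrences. \qed

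\subsection*{Appendix A.7 -- Proofs of Theorem \ref{t:main} and Proposition \ref{p:lower}}

Given $\facts(\alpha)$, the rules for $\hf$ and $\silent$ have a unique answer set, which supplies the vectors $L_t$. These vectors and the $\occ$ atoms are the inputs of the system. By splitting and Lemma~\ref{l:system}, the program $Q_n(p)\cup\facts(\alpha)$ has an answer set iff the system accepts. Lemmas~\ref{l:rec} and~\ref{l:coh} give recognition and the size bounds. Every part of the construction takes polynomial time.

No head of $Q_n(p)$ occurs in $\Pi_n$. By splitting, the answer sets of $\Pi_n\cup Q_n(p)$ are those of $Q_n(p)\cup X$, where $X$ ranges over the answer sets of $\Pi_n$. If $X$ describes $\alpha$, then the atoms of $X$ that occur in $Q_n(p)$ all belong to $\facts(\alpha)$. So $X$ extends to an answer set iff $\alpha$ is a trace of $p$. Statements (i) and (ii) now follow from Theorem~\ref{t:base}. \qed

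\medskip
For the proposition, take the program $\mathit{loop}(\varphi;a)$, where $\varphi=g_1\wedge\dots\wedge g_k$ for distinct fluents $g_i$. The sequence in which all these fluents are always true and every action is $a$ is a trace. If one $g_i$ is made false in one state $s_t$ with $t<n$, it is no longer a trace. The two sets of facts differ only in $\holds(g_i,t)$ and $\holds(\neg g_i,t)$. A recognizing program must therefore mention one of these atoms, for each of the $kn$ pairs $(i,t)$. \qed

\section*{Appendix B -- Splitting and Permutation Networks}

We use the Splitting Theorem of Lifschitz and Turner \cite{lt} in the following form. Constraints are covered because they only discard answer sets.

\renewcommand{\thetheorem}{B.\arabic{theorem}}
\setcounter{theorem}{0}

\begin{theorem}[\cite{lt}]
Let $P$ and $Q$ be normal logic programs such that no atom in a head of $Q$ occurs in $P$. The answer sets of $P\cup Q$ are exactly the answer sets of the programs $Q\cup X$, where $X$ is an answer set of $P$ taken as a set of facts.
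\end{theorem}

\begin{theorem}[\cite{benes}]
For every power of two $N\ge2$ there is an explicit network with $2\log N-1$ layers of $N/2$ switches that realizes every permutation of its $N$ lines under some setting.
\end{theorem}

\end{document}
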